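# AN ASYMPTOTICALLY SMALLEST ADAPTIVE CONFIDENCE REGION FOR GAUSSIAN NONPARAMETRIC REGRESSION: AN EMPIRICAL LIKELIHOOD METHOD

Claude

*Autonomous unpublished manuscript*

*Abstract:* The theory of adaptive confidence regions says how wide an honest region must be, but not what shape it should have. In this paper, we find the optimal shape for Gaussian regression, at the scale of the minimax rate. The region is defined by empirical likelihood, with the candidate coefficients serving as their own instruments, and it is honest at every sample size on a model of smoothness $\beta$. On Besov submodels with $\beta\le s<2\beta$ and $s>1/p-1/2$, its members are, up to an error of smaller order than the minimax rate, rearrangements of the true coefficients among neighboring indices with nearly equal observations. We then compare it with an arbitrary region. The following holds with high probability at all but an exponentially small fraction of the local rearrangements of any parameter in the submodel: if the competitor covers the truth, then our region is covered by $\log n$ congruent copies of a negligible enlargement of the competitor. Under the same conditions, our region is optimal in radius, diameter and metric entropy simultaneously. No honest convex region has this property, and the bound $s<2\beta$ cannot be relaxed. For $\beta>5/4$, we extend the method to known random designs with homoscedastic errors of unknown law. There it is asymptotically honest, and it is optimal when the errors are normal.

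*Key words and phrases:* Adaptability, compound decision, confidence region, empirical likelihood, metric entropy, nonparametric regression.

## 1. Introduction

Empirical likelihood (EL) turns estimating equations into a confidence region whose shape is not fixed in advance; see Owen (1988, 2001). In a regular parametric model this freedom matters only at second order, because the region is asymptotically the usual ellipsoid. For an infinite-dimensional parameter it has not been clear what the freedom is worth, or whether a best shape exists.

Nonparametric theory has concentrated on another requirement, model-adaptability. A region should be honest on a large model and have a small diameter on smoother submodels. See Li (1989), Beran and Dümbgen (1998), Baraud (2004), Cai and Low (2006), Robins and van der Vaart (2006), Bull and Nickl (2013), Nickl and Szabó (2016), and Aronow and Lopatto (2026). A central conclusion is that honesty at smoothness $\beta$ is compatible with the minimax $L_2$ rate up to smoothness $2\beta$. These papers measure a region by its radius or diameter, and so they do not distinguish a ball from a much thinner subset of the same width.

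Zhu, Lin, and Chen (2010) asked for a region that is adaptive to both model and data, on the grounds that a shape chosen by the data should be smaller than a ball. They combined an EL ratio with the $U$-statistic radius of Robins and van der Vaart (2006). Their region is approximately an ellipsoid or an ellipsoidal shell, and their guarantee is again a rate for its radius. The question behind their work remains. How small can an honest region be when its shape is unrestricted, and can a single region be smallest for several notions of size at once?

We answer this question for Gaussian regression on Besov submodels with $\beta\le s<2\beta$ and $s>1/p-1/2$. All comparisons allow an error of smaller order than the minimax rate. Our region retains a candidate coefficient vector if its residuals look normal and look independent of the candidate coefficients. It is calibrated by a bound on a null distribution, and in the Gaussian sequence model it uses no center, sample splitting or estimated radius. We prove three things.

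* The region is contained in the set obtained by permuting the *true* coefficients among neighboring indices whose observations nearly coincide (Theorem 3.2).
* Any region that covers the truth must essentially contain this set, except at an exponentially small fraction of the local rearrangements of the parameter (Theorem 3.3). The competitor need not be honest. It may even know the values of the true coefficients in every window of length about $(\log n)^2$.
* On some submodels, convex regions, which include balls, ellipsoids and bands, are exponentially larger in covering number (Theorem 3.4).

We know of no earlier result that identifies an optimal shape for honest nonparametric regions, but several of the ingredients are classical. The EL ratio for a distribution function is that of Berk and Jones (1979) and Owen (1995). Davies, Kovac, and Meise (2009) define a convex region by checking residuals on all intervals. Regions of small volume for a normal mean go back to Stein (1962); see Tseng and Brown (1997), Efron (2006), and Casella and Hwang (2012).

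An oracle who knows the parameter up to permutation is the benchmark of compound decision theory; see Robbins (1951), Greenshtein and Ritov (2009), and Weinstein (2021). That theory gives exactly minimax wavelet estimators (Zhang (2005)), and related empirical Bayes methods give intervals for single coordinates under a prior (Xie (2026)). Donoho (2002) observed that a fit with noise-like residuals can behave like a draw from a posterior. Our rearrangement set is a conditional type class, and our lower bound uses the blowing-up method of Ahlswede, Gács, and Körner (1976) together with the inequality of Maurey (1979). What we add is that a frequentist region, honest on the whole model, can be confined to this unknown set, and that no competitor does better.

The rest of the paper is arranged as follows. Section 2 gives the model and defines the comparison of regions. In Section 3 we construct the region and state its optimality properties. Section 4 treats implementation and random designs. All proofs are in Section 5.

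## 2. Model and Comparison of Confidence Regions

Expand the regression function as $r=\sum_{i\ge1}\theta_ip_i$ in an orthonormal basis. We first consider the observations

$$y_i=\theta_i+n^{-1/2}z_i,\qquad i=1,2,\ldots,\tag{2.1}$$

where the $z_i$ are independent and standard normal, with distribution function $\Phi$. This is the white noise model. Regression on $n$ fixed design points with standard normal errors gives (2.1) for $i\le n$, if the basis is orthonormal for the design; there we put $\theta_i=0$ for $i>n$ and take $\beta\ge1/4$ below. A known noise level $\sigma$ is removed by rescaling, and Theorems 3.1–3.3 then hold uniformly for $\sigma$ in compact subsets of $(0,\infty)$. We write $\|\cdot\|$ for the norm of $l_2$.

Fix $\beta,L>0$ and let $T=\lceil n^{2/(4\beta+1)}\rceil$. Honesty is required on

$$\Theta=\Big\{\theta\in l_2:\sum_{i>T}\theta_i^2\le L^2T^{-2\beta}\Big\}.$$

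This set contains the ellipsoid $\{\sum i^{2\beta}\theta_i^2\le L^2\}$ and leaves the first $T$ coefficients unrestricted. For a fixed design and $\beta=1/4$, it imposes no restriction at all.

The submodels are $\Theta_1=\Theta\cap\mathcal B(s,p,M)$, where

$$\mathcal B(s,p,M)=\Big\{\theta:\sum_{2^j\le i<2^{j+1}}|\theta_i|^p\le M^p2^{j(1-\gamma)}\text{ for all }j\ge0\Big\},\qquad\gamma=p(s+1/2).$$

Unless stated otherwise, we assume

$$0<p\le2,\qquad s>1/p-1/2,\qquad\beta\le s<2\beta.\tag{2.2}$$

In particular $\gamma>1$. Ellipsoids of smoothness $s$, and Besov bodies with $p>2$, are contained in bodies with $p=2$. Put

$$N=n^{1/(2s+1)},\qquad\rho_n=(N/n)^{1/2}=n^{-s/(2s+1)}.$$

Then $\rho_n$ is the minimax rate of estimation (Donoho and Johnstone (1998)). Our region does not use $s$, $p$ or $M$.

No region is best at every parameter, since the constant region $\{\theta\}$ cannot be improved at $\theta$. We therefore compare regions over small finite neighborhoods. Let $m$ be the power of two in $[(\log n)^2,2(\log n)^2)$. A *window* is a set $\{km,\ldots,(k+1)m-1\}$, $k\ge1$, that is contained in $\{1,\ldots,T\}$. Let $H$ be the group of permutations that map each window onto itself and fix all other indices. It acts isometrically on $l_2$ by $(g\theta)_i=\theta_{g(i)}$. Each window lies in one dyadic level, so $\Theta$ and $\Theta_1$ are invariant. The members of $H\theta$ are the *local rearrangements* of $\theta$.

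For $S\subset l_2$, write $S^\delta=\{t:\operatorname{dist}(t,S)\le\delta\}$. Let $\operatorname{rad}(S)$ be the radius of the smallest ball containing $S$, and let $\mathcal N(S,R)$ be the least number of closed balls of radius $R$ that cover $S$. Put $k_n=\lfloor\exp(N/\log n)\rfloor$.

**Definition 2.1.** We write $S\preceq_\delta C$ if both of the following hold.

(a) For every $S_0\subset S$ with at most $k_n$ points, there is $g\in H$ with $gS_0\subset C^\delta$.

(b) $S$ is covered by at most $\log n$ sets of the form $gC^\delta$, $g\in H$.

This relation controls several measures of size at once.

**Lemma 2.1.** *If $S\preceq_\delta C$ and $k_n\ge2$, then*

$$\operatorname{diam}(S)\le\operatorname{diam}(C)+2\delta,\qquad(1-1/k_n)^{1/2}\operatorname{rad}(S)\le\operatorname{rad}(C)+\delta,$$

*and $\log\mathcal N(S,R+\delta)\le\log\mathcal N(C,R)+\log\log n$ for every $R>0$.*

By a *region* we mean any set $C_n\subset l_2$, depending on the data and possibly on an independent randomization, such that $\{t\in C_n\}$ is an event for each $t$. Where measurability is in doubt, upper bounds on probabilities refer to outer probability and lower bounds to inner probability.

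## 3. Asymptotically Smallest Confidence Region

### 3.1. Construction of the confidence region

For a candidate $t\in l_2$, write

$$x_i=\sqrt n\,y_i,\qquad\tau_i=\sqrt n\,t_i,\qquad e_i=x_i-\tau_i.$$

Let $J\subset\{1,\ldots,T\}$ be an interval of indices and let $u,v\in\mathbb R$. At $t=\theta$, the estimating function

$$\sum_{i\in J}1\{\tau_i\le u\}\big(1\{e_i\le v\}-\Phi(v)\big)\tag{3.1}$$

is unbiased. The important feature is that the instrument $1\{\tau_i\le u\}$ depends on the candidate. If $I=\{i\in J:\tau_i\le u\}$ is not empty, the corresponding EL ratio is

$$\Re(t;J,u,v)=\sup\Big\{\prod_{i\in I}|I|w_i:\ w_i\ge0,\sum_{i\in I,\,e_i\le v}w_i\le\Phi(v),\sum_{i\in I,\,e_i>v}w_i\le1-\Phi(v)\Big\}.$$

The inequalities allow mass off the sample when all residuals fall on one side of $v$. If $q$ is the fraction of $i\in I$ with $e_i\le v$, then

$$-\log\Re(t;J,u,v)=|I|\operatorname{KL}(q,\Phi(v)),$$

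where $\operatorname{KL}(q,q')=q\log(q/q')+(1-q)\log\{(1-q)/(1-q')\}$. We put $\Re=1$ if $I$ is empty. The proposed region is

$$\hat C_n=\Big\{t\in\Theta:\ \sup_{J,u,v}\big(-\log\Re(t;J,u,v)\big)\le\log(2T^4/\alpha)\Big\}.\tag{3.2}$$

**Theorem 3.1.** *For Model (2.1), every $n$ and every $\alpha\in(0,1)$, we have $\inf_{\theta\in\Theta}P_\theta(\theta\in\hat C_n)\ge1-\alpha$.*

From now on $n\ge2$ and $1/n\le\alpha<1$; the level may depend on $n$. Let $\hat C_n^*$ be the region (3.2) with $\alpha=1/n$, so that $\hat C_n\subset\hat C_n^*$. Its threshold is at most $\kappa=10\log n$, because $T\le n^2$.

Two deterministic lemmas explain why the region is small. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $\lambda\ge1$, let $f_\lambda(x)=x\chi(x/\lambda)$, and let $\psi_\lambda(x)=x-f_\lambda(x)$ be the associated thresholding rule.

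**Lemma 3.1.** *Let $t\in\hat C_n^*$ and let $J\subset\{1,\ldots,T\}$ be an interval. Then (3.1) is at most $(|J|\kappa)^{1/2}$ in absolute value for all $u,v$. Moreover, for a constant $c_0$ depending only on $\chi$, and for all $\lambda\ge1$,*

$$\Big|\sum_{i\in J}(e_i^4-3)\Big|\le c_0|J|^{1/2}\kappa^{5/2},\tag{3.3}$$

$$\Big|\sum_{i\in J}(\psi_\lambda(x_i)-\tau_i)^2-\sum_{i\in J}\big(1-2f_\lambda'(x_i)+f_\lambda(x_i)^2\big)\Big|\le c_0\lambda|J|^{1/2}\kappa^{3/2}.\tag{3.4}$$

The second sum in (3.4) is the unbiased risk estimate of Stein (1981), and it does not depend on $t$. Thus the region lies in a thin shell around each of these thresholding estimators simultaneously. This will control the high frequencies. The next lemma determines the shape at the other frequencies. For $\tau,x\in\mathbb R^m$, put

$$\Delta(\tau,x)=\sup_{u,v}\Big|\frac1m\sum_{i=1}^m1\{\tau_i\le u\}\big(1\{x_i-\tau_i\le v\}-\Phi(v)\big)\Big|.$$

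**Lemma 3.2.** *For all $h,\eta,p,A>0$ there is $\delta>0$ with the following property. Let $m\ge1$, and let $x,\tau,\mu\in\mathbb R^m$ satisfy*

$$\Delta(\tau,x)\le\delta,\qquad\Delta(\mu,x)\le\delta,\qquad\sum_i|\mu_i|^p\le Am.$$

*Then there is a permutation $g$ such that $\lfloor x_{g(i)}/h\rfloor=\lfloor x_i/h\rfloor$ for all $i$, and $|\tau_i-\mu_{g(i)}|\le\eta$ for all but at most $\eta m$ indices.*

### 3.2. Optimality properties

For $0<h\le1$, let

$$\Gamma_h=\{g\in H:\lfloor x_{g(i)}/h\rfloor=\lfloor x_i/h\rfloor\text{ for all }i\}.$$

This is the group of local rearrangements that leave the rounded data unchanged. It is a product of symmetric groups, one for each *cell*, where a cell consists of the indices in one window that have the same rounded observation.

**Theorem 3.2.** *For Model (2.1) under (2.2), and for all $\varepsilon>0$ and $h\in(0,1]$,*

$$\inf_{\theta\in\Theta_1}P_\theta\big(\hat C_n\subset(\Gamma_h\theta)^{\varepsilon\rho_n}\big)\to1.$$

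*Moreover, $\operatorname{diam}(\hat C_n)=O_p(\rho_n)$ uniformly on $\Theta_1$.*

The second assertion is model-adaptability in the usual sense. The first says that the only uncertainty left is the order of the true coefficients within cells. Our main result shows that no method can remove this uncertainty.

**Theorem 3.3.** *Consider Model (2.1) under (2.2). For every $\varepsilon>0$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $\theta\in\Theta_1$, and let $C_n$ be any region. Then all but a fraction at most $e^{-cN}$ of the vectors $\vartheta\in H\theta$ satisfy*

$$P_\vartheta\big(\vartheta\in C_n\text{ and }\hat C_n\not\preceq_{\varepsilon\rho_n}C_n\big)\le\varepsilon.\tag{3.5}$$

If $C_n$ has coverage at least $1-\alpha'$, then at these $\vartheta$ all the inequalities of Lemma 2.1 hold together, with $S=\hat C_n$ and $\delta=\varepsilon\rho_n$, with probability at least $1-\alpha'-\varepsilon$. The two regions are compared on the same sample.

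**Example 3.1.** Let $C_n$ be a ball with any data-dependent center and any data-dependent radius $\hat R$. When it covers, $\operatorname{rad}(\hat C_n)\le(1+o(1))(\hat R+\varepsilon\rho_n)$, with the exceptions allowed in Theorem 3.3. Thus (3.2) matches every choice of initial estimator and radius, with leading constant one.

**Example 3.2.** Let $C_n$ be any credible set for the uniform prior on $H\theta$. It uses the values of the true coefficients in every window, and it need not cover any parameter outside $H\theta$. Theorem 3.3 applies to it, even if $\hat C_n$ has level $1-1/n$. At the scale $\rho_n$, neither honesty on $\Theta$ nor a high confidence level has a cost.

**Example 3.3.** Suppose that $C_n(gy)=gC_n(y)$ for $g\in H$, and that $C_n$ uses the data only through the numbers $\lfloor x_i/h\rfloor$, for a fixed $h\in(0,1]$. Then $C_n$ is $\Gamma_h$-invariant. By Theorem 3.2, with probability tending to one, $\theta\in C_n$ implies the plain inclusion $\hat C_n\subset C_n^{\varepsilon\rho_n}$. This holds uniformly on $\Theta_1$, with no exceptional parameters.

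The next result shows that the freedom of shape is needed.

**Theorem 3.4.** *For Model (2.1) under (2.2), there are $a>0$ and finite $H$-invariant sets $\mathcal Q_n\subset\Theta_1$ with the following property. Let $\theta$ be uniformly distributed on $\mathcal Q_n$ and let $0<\varepsilon<a/7$. Then $P(\log\mathcal N(\hat C_n,\varepsilon\rho_n)\le2N)\to1$, while every sequence of convex regions satisfies*

$$P\Big(\theta\in C_n\text{ and }\log\mathcal N(C_n,\varepsilon\rho_n)<\frac N{10}\log\frac a{7\varepsilon}\Big)\to0.$$

The ratio of the two entropy bounds is unbounded as $\varepsilon\downarrow0$. In particular, no honest convex region satisfies the conclusion of Theorem 3.3, as one sees by taking $\mathcal Q_n$ as the competitor.

**Remark 3.1.** If $s\ge2\beta$ and $\alpha<1/2$ is fixed, then no region that is honest on $\Theta$ has diameter $o_p(\rho_n)$ at $\theta=0$. Since $H0=\{0\}$, no such region satisfies the conclusion of Theorem 3.2 or Theorem 3.3. This is the testing obstruction of Li (1989) and Robins and van der Vaart (2006).

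Our comparisons do not resolve differences of smaller order than $\rho_n$. We also give no rate for the negligible term. Lemma 3.2 rests on normal deconvolution, so slow convergence should be expected (Carroll and Hall (1988)). Finally, the results concern the $l_2$ geometry, and they do not remove the obstruction to adaptive bands in the supremum norm (Low (1997)).

## 4. Implementation and Random Designs

### 4.1. Implementation

Membership in (3.2) can be checked with polynomially many operations in $T$, apart from the condition $t\in\Theta$. There are at most $T^3$ sets $I$, and for each of them only the residuals and their left limits need to be tried for $v$.

One member describes the whole region. Indeed, if $\hat t\in\hat C_n$, then $\hat C_n\subset(\Gamma_h\hat t)^{2\varepsilon\rho_n}$ on the event in Theorem 3.2. The center of the orbit $\Gamma_h\hat t$ is obtained by averaging $\hat t$ within cells, and its squared radius is the within-cell sum of squares. We do not study the cost of finding $\hat t$.

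### 4.2. Random design with an unknown error distribution

Let $(X_l,Y_l)$, $l=1,\ldots,n$, be i.i.d. observations from

$$Y=r(X)+\xi,\qquad r=\sum_{i\ge1}\theta_ip_i,\tag{4.1}$$

where the distribution $F$ of $X$ is known and the $p_i$ are orthonormal in $L_2(F)$. For a constant $A_0$, we assume the following.

(i) $\sup_x\sum_{i\le k}p_i(x)^2\le A_0k$ for every $k$.

(ii) $\xi$ is independent of $X$, $E\xi=0$, $\sigma^2=E\xi^2\ge1/A_0$ and $E\xi^4\le A_0$. Its law, including $\sigma$, is unknown.

(iii) $\beta>5/4$ and $\theta\in\Theta\cap\mathcal B(\beta,2,A_0)$.

For a uniform design, Fourier bases and the usual wavelet bases satisfy (i). The condition $\beta>5/4$ says that $T=O(n^\delta)$ for some $\delta<1/3$, which is the range of dimensions in Lemma 3.1 of Zhu, Lin, and Chen (2010). Unlike them, we assume homoscedastic errors.

Split the sample into parts of sizes $n_1$, $n_1$ and $n_2=n-2n_1$, where $n_1=\lceil n/\log n\rceil$. From the first part, compute the averages $\tilde\theta_i$ of $Y_lp_i(X_l)$ for $i\le k=\lceil n^{1/(2\beta+1)}\rceil$. Put $\tilde\theta_i=0$ for $i>k$ and $\tilde r=\sum\tilde\theta_ip_i$. Let $\tilde\sigma^2$ be the average of $(Y_l-\tilde r(X_l))^2$ over the second part. With independent standard normal variables $z_i^\circ$, define

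$$y_i=\tilde\theta_i+\frac1{n_2}\sum_{l>2n_1}(Y_l-\tilde r(X_l))p_i(X_l)+\frac{z_i^\circ}{\sqrt{n_2}\log n},\qquad i\le T,$$

and $\hat\sigma^2=(n/n_2)\{\tilde\sigma^2+(\log n)^{-2}\}$. Define $\hat C_n$ and $\Gamma_h$ as before, now with $x_i=\sqrt n\,y_i/\hat\sigma$ and $\tau_i=\sqrt n\,t_i/\hat\sigma$.

**Theorem 4.1.** *For Model (4.1), the coverage probability of $\hat C_n$ is at least $1-\alpha-o(1)$, uniformly under (i)–(iii). If (2.2) also holds, the conclusions of Theorem 3.2 hold on $\Theta_1\cap\mathcal B(\beta,2,A_0)$. If in addition $\xi$ is normal, the conclusion of Theorem 3.3 holds on that set, for all regions $C_n$ based on the full sample and on knowledge of $\sigma$.*

## 5. Proofs

We write $\lesssim$ for an inequality up to a constant that depends only on $\chi$ and the fixed parameters of the model. In Model (2.1), $\mu$ denotes $\sqrt n$ times the true parameter, so that $x=\mu+z$.

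**Proof of Lemma 2.1.** The bound on the diameter follows from (a), applied to pairs of points. The bound on the entropy follows from (b), since $\mathcal N(gC^\delta,R+\delta)\le\mathcal N(C,R)$.

Closed balls are weakly compact, so $\operatorname{rad}(S)$ is the supremum of $\operatorname{rad}(S')$ over finite sets $S'\subset S$. The center of the smallest ball containing $S'$ is a convex combination of points of $S'$ on the boundary of that ball. Hence there is a probability distribution on $S'$ with total variance $\operatorname{rad}(S')^2$. The empirical variance of $k_n$ independent draws from it has mean $(1-1/k_n)\operatorname{rad}(S')^2$. By (a), this empirical variance never exceeds $(\operatorname{rad}(C)+\delta)^2$. ∎

**Proof of Theorem 3.1.** At $t=\theta$, the sets $I$ are not random and there are at most $T^3$ nonempty ones. The variables $\Phi(e_i)$ are independent and uniform. Fix $I$ with $|I|=k$, let $\hat F$ be the empirical distribution function of these variables on $I$, and put $b=\log(2T^4/\alpha)$.

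For $1\le l\le k$, let $q_l\in(0,l/k)$ solve $k\operatorname{KL}(l/k,q_l)=b$. Suppose that $\hat F(q)>q$ and $k\operatorname{KL}(\hat F(q),q)>b$ for some $q\in(0,1)$. Then $q<q_l$ for $l=k\hat F(q)$, and so $\hat F(q_l)\ge l/k$. By Chernoff's bound, the last event has probability at most $e^{-b}$ for each $l$. The case $\hat F(q)<q$ is symmetric. The probability of noncoverage is therefore at most $T^3\cdot2Te^{-b}=\alpha$. ∎

**Proof of Lemma 3.1.** The bound on (3.1) follows from $\operatorname{KL}(q,q')\ge2(q-q')^2$. Next take $J=\{i\}$ and $u=\tau_i$, first with $v=e_i$ and then with $v\uparrow e_i$. This gives $\Phi(-|e_i|)\ge e^{-\kappa}$, so $e_i^2\le2\kappa$.

Let $B(v)$ be the supremum over $u$ of the absolute value of (3.1). We have $B(v)\le(|J|\kappa)^{1/2}$ for all $v$, and $B(v)\le|J|e^{-v^2/2}$ for $v^2>2\kappa$. Since $|J|e^{-\kappa}\le1$,

$$\int B(v)(1+|v|)^k\,dv\lesssim|J|^{1/2}\kappa^{1+k/2},\qquad k=1,3.\tag{5.1}$$

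Let $G(u,v)$ be one of the three functions

$$v^2-1,\qquad v^4-3,\qquad vf_\lambda(u+v)-f_\lambda'(u+v).$$

In each case $\int G(u,v)\,d\Phi(v)=0$ for all $u$; for the third function this follows by integration by parts. Therefore

$$\sum_{i\in J}G(\tau_i,e_i)=-\int\sum_{i\in J}\big(1\{e_i\le v\}-\Phi(v)\big)\,\partial_vG(\tau_i,v)\,dv.$$

Substituting $\partial_vG(\tau_i,v)=\partial_vG(\infty,v)-\int1\{\tau_i\le u\}\,\partial_u\partial_vG(u,v)\,du$, we get

$$\Big|\sum_{i\in J}G(\tau_i,e_i)\Big|\le\int B(v)\Big\{|\partial_vG(\infty,v)|+\int|\partial_u\partial_vG(u,v)|\,du\Big\}dv.$$

For the first two functions, the expression in braces equals $2|v|$ and $4|v|^3$, respectively. For the third, it is at most $\int(|f_\lambda'|+|v||f_\lambda''|+|f_\lambda'''|)\lesssim\lambda(1+|v|)$. Now (5.1) gives (3.3). It also gives (3.4), because

$$(\psi_\lambda(x_i)-\tau_i)^2=(e_i^2-1)-2\{e_if_\lambda(x_i)-f_\lambda'(x_i)\}+\{1-2f_\lambda'(x_i)+f_\lambda(x_i)^2\}.\qquad∎$$

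**Proof of Lemma 3.2.** Suppose the assertion is false, and take a sequence of counterexamples with $\delta\to0$. Letting $u\to\infty$ in the definition of $\Delta$ shows that the empirical distributions of $x-\mu$ and of $x-\tau$ tend to $\Phi$. Those of $\mu$ are tight by the moment bound. Those of $\tau=\mu+(x-\mu)-(x-\tau)$ are then tight as well. Pass to a subsequence along which the empirical distributions of $\mu$ and $\tau$ tend weakly to $\nu$ and $\nu'$.

By the definition of $\Delta$, the empirical distribution of the pairs $(\mu_i,x_i-\mu_i)$ tends to $\nu\otimes\Phi$, and that of $(\tau_i,x_i-\tau_i)$ tends to $\nu'\otimes\Phi$. So the empirical distribution of $x$ tends both to $\nu*\Phi$ and to $\nu'*\Phi$. The normal characteristic function has no zeros, and hence $\nu=\nu'$. It follows that the empirical distributions of $(\mu_i,x_i)$ and of $(\tau_i,x_i)$ have the same limit. The second marginal of this limit is continuous.

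Partition $\mathbb R$ into countably many intervals $U_k$ of length at most $\eta$ whose endpoints are not atoms of $\nu$. Let $m_{kl}$ and $m'_{kl}$ count the pairs $(\mu_i,x_i)$ and $(\tau_i,x_i)$ in $U_k\times[lh,(l+1)h)$. These rectangles are continuity sets of the common limit, so Scheffé's lemma gives $m^{-1}\sum_{k,l}|m_{kl}-m'_{kl}|\to0$.

Fix $l$ and consider the indices with $\lfloor x_i/h\rfloor=l$. For each $k$, match $\min(m_{kl},m'_{kl})$ of those with $\tau_i\in U_k$ to distinct indices $g(i)$ among those with $\mu_{g(i)}\in U_k$. Extend $g$ to a permutation of this set of indices. Over all $l$, the number of indices not matched in the first step is $\frac12\sum_{k,l}|m_{kl}-m'_{kl}|$. This is eventually at most $\eta m$, a contradiction. ∎

**Proof of Theorem 3.2.** For $K\ge2$, let $D$ be the power of two in $[KN,2KN)$. Let $\Gamma_{h,D}$ consist of the members of $\Gamma_h$ that fix every $i\ge D$. We prove the following stronger statement. For every $\varepsilon\in(0,1)$ there is $K$ such that, for each $h\in(0,1]$ and all large $n$,

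$$\inf_{\theta\in\Theta_1}P_\theta\big(\hat C_n^*\subset(\Gamma_{h,D}\theta)^{\varepsilon\rho_n}\big)\ge1-\varepsilon.\tag{5.2}$$

It will matter later that $K$ does not depend on $h$.

By (2.2), $N=o(T)$ and $T^{1/2}(\log n)^2=o(N)$. Since $n^{p/2}=N^\gamma$, we also have

$$\sum_{2^j\le i<2^{j+1}}|\mu_i|^p\le M^p2^j(N/2^j)^\gamma.\tag{5.3}$$

We work on the event $\theta\in\hat C_n^*$, which has probability at least $1-1/n$. Lemma 3.1 then applies to $\theta$ as well as to every $t\in\hat C_n^*$.

*Step 1: the indices $i\ge D$.* We claim that, for $\lambda\ge1$,

$$E(\psi_\lambda(x_i)-\mu_i)^2\lesssim\lambda^2|\mu_i|^p+e^{-\lambda^2/16}.\tag{5.4}$$

If $|\mu_i|>\lambda/2$, this follows from $|\psi_\lambda(x_i)-\mu_i|\le|z_i|+2\lambda$. If $|\mu_i|\le\lambda/2$, it follows from

$$|\psi_\lambda(x_i)-\mu_i|\le|\mu_i|+|z_i|1\{|z_i|>\lambda/2\}.$$

For $D\le2^j\le T$, let $J_j=\{i\le T:2^j\le i<2^{j+1}\}$ and $\lambda_j^2=16\gamma\log(2^j/N)$. Put

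$$Z=\sum_j\sum_{i\in J_j}(\psi_{\lambda_j}(x_i)-\mu_i)^2.$$

By (5.3), (5.4) and $\gamma>1$,

$$EZ\lesssim\sum_{2^j\ge KN}2^j(N/2^j)^\gamma\log(2^j/N)\lesssim NK^{1-\gamma}\log K.$$

Choose $K$ so that $EZ\le\varepsilon^3N/32$. Then $Z\le\varepsilon^2N/16$ with probability at least $1-\varepsilon/2$. Applying (3.4) to both $t$ and $\theta$ gives

$$\sum_{i\in J_j}(\tau_i-\mu_i)^2\le4\sum_{i\in J_j}(\psi_{\lambda_j}(x_i)-\mu_i)^2+4c_0\lambda_j2^{j/2}\kappa^{3/2}.$$

The last terms sum to $O(T^{1/2}(\log n)^2)=o(N)$. Since $t,\theta\in\Theta$, the indices $i>T$ contribute at most $4L^2nT^{-2\beta}\le4L^2T^{1/2}=o(N)$. Hence, for large $n$ and all $t\in\hat C_n^*$,

$$\sum_{i\ge D}(\tau_i-\mu_i)^2\le\varepsilon^2N/2.\tag{5.5}$$

*Step 2: the indices $i<D$.* By (3.3), for large $n$,

$$\sum_{i<D}e_i^4\le4D,\qquad\sum_{i<D}z_i^4\le4D.\tag{5.6}$$

Fix $\eta\in(0,1)$ with $66K\eta^{1/2}\le\varepsilon^2/2$. By (5.3), $\sum_{i\ge\eta N}|\mu_i|^p\lesssim N\eta^{1-\gamma}$. We can therefore choose $A$, independent of $n$ and $\theta$, so that the windows in $[\eta N,D)$ with $\sum|\mu_i|^p>Am$ contain at most $\eta N$ indices in total. Call the other windows in $[\eta N,D)$ good. For large $n$, at most $3\eta N$ indices below $D$ lie outside the good windows.

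On every window, Lemma 3.1 bounds both $\Delta(\tau,x)$ and $\Delta(\mu,x)$ by $(\kappa/m)^{1/2}$, which tends to zero. Apply Lemma 3.2 on each good window and use the identity elsewhere. This gives $g\in\Gamma_{h,D}$, depending on $t$, such that

$$I_0=\{i<D:|\tau_i-\mu_{g(i)}|>\eta\}$$

has at most $4\eta D$ elements. For every $i<D$,

$$|\tau_i-\mu_{g(i)}|=|x_i-x_{g(i)}-e_i+z_{g(i)}|\le1+|e_i|+|z_{g(i)}|.$$

By (5.6) and Minkowski's inequality, $\sum_{i<D}(\tau_i-\mu_{g(i)})^4\le256D$. The Cauchy–Schwarz inequality on $I_0$ now yields

$$\sum_{i<D}(\tau_i-\mu_{g(i)})^2\le\eta^2D+32\eta^{1/2}D\le\varepsilon^2N/2.$$

Together with (5.5), this gives $\|t-g\theta\|\le\varepsilon\rho_n$. This proves (5.2), and the first assertion of the theorem follows because $\varepsilon$ is arbitrary.

On the same event, (5.6) gives $\sum_{i<D}(\tau_i-\mu_i)^2=\sum_{i<D}(z_i-e_i)^2\le8D$. Thus $\|t-\theta\|^2\le(16K+1)\rho_n^2$ for all $t\in\hat C_n^*$, which proves the second assertion. ∎

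**Proof of Theorem 3.3.** We may assume $\varepsilon<1$. Take $K$ and $D$ from (5.2), with $\varepsilon/4$ in place of $\varepsilon$. Then fix $h\in(0,1]$ with $200Kh^{1/4}\le\varepsilon^2/4$, and write $\Gamma=\Gamma_{h,D}$. The true parameter is now $\vartheta\in H\theta$, and $\mu=\sqrt n\,\vartheta$.

*Step 1: the likelihood is nearly constant on the orbit.* For $i<D$, put $\bar x_i=h\lfloor x_i/h\rfloor$ and $w_i=\mu_i-\bar x_i$. We have $|w_i|\le|z_i|+1$ and $E(|z_i|+1)^4\le32$. So the event

$$E_1=\Big\{\sum_{i<D}w_i^4\le40D\Big\}$$

has probability tending to one, uniformly in $\vartheta$. For $g\in\Gamma$, let $d=g\mu-\mu$. This vector is supported on $i<D$, where it equals $gw-w$. On $E_1$, therefore,

$$\|d\|\le2\cdot40^{1/4}D^{1/2}\le5.1D^{1/2}.$$

Let $\mathcal L$ denote the likelihood. Since $\|g\mu\|=\|\mu\|$ and $g\bar x=\bar x$,

$$\log\frac{\mathcal L(g\vartheta)}{\mathcal L(\vartheta)}=\langle z,d\rangle-\frac12\|d\|^2=\langle x,d\rangle=\langle x-\bar x,d\rangle.\tag{5.7}$$

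On $E_1$, the right side is at most $5.1hD$ in absolute value. Thus $E_1$ implies

$$E_2=\{\mathcal L(\vartheta)\le e^{6hD}\mathcal L(g\vartheta)\text{ for all }g\in\Gamma\}.$$

*Step 2: a region that covers contains many points of the orbit.* Let

$$E_3=E_2\cap\{\vartheta\in C_n\}\cap\big\{|C_n\cap\Gamma\vartheta|<e^{-7hD}|\Gamma\vartheta|\big\}.$$

Give $\vartheta$ the uniform prior on $H\theta$, and condition on the data and the randomization. Then $\Gamma$ and $C_n$ are fixed, and the posterior $\pi$ is proportional to $\mathcal L$. The set $H\theta$ splits into $\Gamma$-orbits $O$. Any $\vartheta\in O$ for which $E_2$ holds satisfies $\pi(\vartheta)\le e^{6hD}\pi(O)/|O|$. Hence the posterior probability of $E_3$ is at most

$$\sum_Oe^{-7hD}|O|\cdot e^{6hD}\frac{\pi(O)}{|O|}=e^{-hD}.$$

So the average of $P_\vartheta(E_3)$ over $H\theta$ is at most $e^{-hD}$. By Markov's inequality, the fraction of $\vartheta$ with $P_\vartheta(E_3)>\varepsilon/4$ is at most $(4/\varepsilon)e^{-hD}$, which is at most $e^{-hN}$ for large $n$. We take $c=h$.

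Consider any other $\vartheta$. Outside an event of probability at most $\varepsilon/2+o(1)$, the relation $\vartheta\in C_n$ implies that $E_1$ holds and that

$$|C_n\cap\Gamma\vartheta|\ge e^{-7hD}|\Gamma\vartheta|,\qquad\hat C_n\subset(\Gamma\vartheta)^{\varepsilon\rho_n/4}.\tag{5.8}$$

It remains to show that $E_1$ and (5.8) imply $\hat C_n\preceq_{\varepsilon\rho_n}C_n$. The data are fixed for the rest of the proof.

*Step 3: blowing up.* Equip $\Gamma$ with the uniform probability $Q$ and the Hamming distance $\#\{i:g(i)\ne g'(i)\}$. For a function $f$ on $\Gamma$ with Lipschitz constant one, and for $b\ge0$, Maurey's inequality states that

$$\max\{Q(f-E_Qf\ge b),\ Q(E_Qf-f\ge b)\}\le\exp\{-b^2/(8D)\}.\tag{5.9}$$

For a product of symmetric groups it is proved as for a single one. Reveal $g(1),\ldots,g(D-1)$ in turn. The completions of two admissible values of $g(i)$ correspond under a transposition. So the martingale differences are bounded by 2, and Azuma's inequality applies.

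Let $f$ be the distance to $\mathcal A=\{g\in\Gamma:g\vartheta\in C_n\}$. Under $Q$, the point $g\vartheta$ is uniform on $\Gamma\vartheta$, so $Q(f=0)\ge e^{-7hD}$ by (5.8). The lower tail in (5.9) gives $E_Qf\le(56h)^{1/2}D$. The upper tail then gives

$$Q(f>15h^{1/2}D)\le e^{-7hD}.$$

If $g$ and $g'$ differ on a set $I$ with $|I|\le15h^{1/2}D$, then on $E_1$,

$$\|g\mu-g'\mu\|^2\le2\sum_{i\in I}\big(w_{g(i)}^2+w_{g'(i)}^2\big)\le4(40D|I|)^{1/2}\le100h^{1/4}D\le\varepsilon^2N/4.$$

Thus all but a fraction at most $e^{-7hD}$ of the orbit lies within $\varepsilon\rho_n/2$ of $C_n$. Equivalently,

$$Q\big(g\omega\notin C_n^{\varepsilon\rho_n/2}\big)\le e^{-7hD}\qquad\text{for every }\omega\in\Gamma\vartheta.\tag{5.10}$$

*Step 4: conclusion.* Let $S_0\subset\hat C_n$ have at most $k_n$ points. By (5.8), each of them is within $\varepsilon\rho_n/4$ of a point of $\Gamma\vartheta$. For large $n$ we have $k_ne^{-7hD}<1$. By (5.10), a single $g\in\Gamma$ then maps all these orbit points into $C_n^{\varepsilon\rho_n/2}$. Hence $gS_0\subset C_n^{\varepsilon\rho_n}$, which is (a).

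Next draw $g_1,\ldots,g_k$ independently from $Q$, where $k=\lfloor\log n\rfloor$. The orbit has at most $m^D$ points. By (5.10), the expected number of them that no $g_l$ maps into $C_n^{\varepsilon\rho_n/2}$ is at most $\exp\{D(\log m-7hk)\}$. This is less than one for large $n$, because $\log m=O(\log\log n)$. For some choice of the $g_l$, the sets $g_l^{-1}C_n^{\varepsilon\rho_n/2}$ therefore cover $\Gamma\vartheta$. By (5.8), the sets $g_l^{-1}C_n^{\varepsilon\rho_n}$ cover $\hat C_n$, which is (b). None of the conditions on $n$ depends on $\theta$ or $C_n$. ∎

**Proof of Theorem 3.4.** Let $N'$ be the power of two in $[N,2N)$, and let $a=\min(1/4,M2^{-s-1/2})$. Let $\mathcal Q_n$ consist of the vectors with $\theta_i=\pm an^{-1/2}$ for $N'\le i<2N'$, and $\theta_i=0$ otherwise. This set is $H$-invariant, and it is contained in $\Theta_1$ for large $n$. By Theorem 3.2, with probability tending to one,

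$$\log\mathcal N(\hat C_n,\varepsilon\rho_n)\le\log|\mathcal Q_n|=N'\log2\le2N.$$

Under $P_\theta$, $\theta\in\mathcal Q_n$, the variable $\log(dP_\theta/dP_0)$ is normal with mean $N'a^2/2$ and variance $N'a^2$. It is at most $N'a^2$ with probability tending to one. Changing the measure to $P_0$ and averaging over $\theta$, we find

$$P\big(\theta\in C_n,\ |C_n\cap\mathcal Q_n|\le2^{N'/2}\big)\le o(1)+e^{N'a^2}2^{-N'/2}\to0.$$

Suppose now that $|C_n\cap\mathcal Q_n|>2^{N'/2}$, and put $k=\lceil N'/10\rceil$. The lemma of Sauer (1972) states that a subset of $\{-1,1\}^{N'}$ with more than $\sum_{l<k}\binom{N'}l$ elements takes all $2^k$ sign patterns on some $k$ coordinates. Here the sum is at most $2^{0.47N'}$, so the lemma applies. By convexity, the projection of $\sqrt n\,C_n$ on these coordinates contains $[-a,a]^k$.

A ball of radius $\varepsilon N^{1/2}$ in $\mathbb R^k$ has volume at most $(2\pi e\varepsilon^2N/k)^{k/2}\le(14\varepsilon)^k$. Comparing volumes gives $\mathcal N(C_n,\varepsilon\rho_n)\ge\{a/(7\varepsilon)\}^k$, and the theorem follows. ∎

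**Proof of Remark 3.1.** Let $\theta_i=\pm bn^{-1/2}T^{-1/4}$ with independent fair signs for $i\le T$, and let $\theta_i=0$ otherwise. These vectors belong to $\Theta$, and their norm is at least $b\rho_n$ when $s\ge2\beta$. The chi-squared divergence of the resulting mixture from $P_0$ is

$$\cosh(b^2T^{-1/2})^T-1\le e^{b^4/2}-1.$$

Choose $b>0$ so small that the total variation distance is at most $(1-2\alpha)/2$.

Suppose an honest region has diameter $o_p(\rho_n)$ at zero. Then it lies in $\{t:\|t\|<b\rho_n\}$ with $P_0$-probability at least $1-\alpha-o(1)$. By honesty, this event has probability at most $\alpha+o(1)$ under the mixture. This contradicts the choice of $b$. ∎

**Proof of Theorem 4.1.** *Step 1: the pilot estimators.* By (i), (iii) and the Cauchy–Schwarz inequality, $r$ is bounded and $\|\sum_{i>k}\theta_ip_i\|_\infty\lesssim k^{1/2-\beta}$. Also $E\sum_{i\le k}(\tilde\theta_i-\theta_i)^2\lesssim k/n_1$. Using (i) again,

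$$E\|\tilde r-r\|_\infty^2\lesssim k^2/n_1+k^{1-2\beta}\lesssim n^{-(2\beta-1)/(2\beta+1)}\log n=o(n^{-1/3}).$$

Given $\tilde r$ with $\|\tilde r-r\|_\infty^2\le n^{-1/3}$, the mean of $\tilde\sigma^2$ is within $n^{-1/3}$ of $\sigma^2$ and its variance is $O(1/n_1)$. Hence, with probability tending to one uniformly,

$$\|\tilde r-r\|_\infty^2\le n^{-1/3},\qquad|\tilde\sigma^2-\sigma^2|\le2n^{-1/3}.\tag{5.11}$$

*Step 2: normal approximation.* Condition on the first two parts of the sample, and assume (5.11). Let $\mathbf p=(p_1,\ldots,p_T)'$, and let $V_l$ be the vector $(Y_l-\tilde r(X_l))\mathbf p(X_l)$ minus its mean. On the first $T$ coordinates,

$$\sqrt{n_2}\,(y-\theta)=n_2^{-1/2}\sum_{l>2n_1}V_l+z^\circ/\log n.$$

The covariance matrix of $V_l$ is $\Sigma=\sigma^2I+\operatorname{Cov}\{(r-\tilde r)(X)\mathbf p(X)\}$, so $\|\Sigma-\tilde\sigma^2I\|_{\rm op}\le3n^{-1/3}$. Moreover $E\|V_l\|^3\lesssim T^{3/2}$, and the same bound holds for a $N(0,\Sigma)$ vector.

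For any Borel set $U\subset\mathbb R^T$, the function $v\mapsto P(v+z^\circ/\log n\in U)$ has third derivatives along unit directions bounded by an absolute constant times $(\log n)^3$. Replace the $V_l$ one at a time by independent $N(0,\Sigma)$ vectors, and use Taylor's formula as in Lindeberg's method. The total variation error is $O((\log n)^3T^{3/2}n^{-1/2})$, which tends to zero since $\beta>5/4$. Replacing $\Sigma$ by $\tilde\sigma^2I$ then costs a Kullback–Leibler divergence $O(Tn^{-2/3})=o(1)$.

Thus the conditional law of $(y_1,\ldots,y_T)$ is, in total variation, within $o(1)$ of its law in Model (2.1) with noise level $\hat\sigma$. This level lies in a fixed compact subset of $(0,\infty)$. The assertion on coverage now follows from Theorem 3.1. In the same way we obtain (5.2), the conclusions of Theorem 3.2, and $P(E_1)\to1$.

*Step 3: normal errors.* The proof of Theorem 3.3 uses the model only through (5.2) and through $P(E_1\cap E_2)\to1$. So it remains to verify $P(E_2)\to1$ for the likelihood of the full sample. We regard $z^\circ$ as part of the data; its law does not depend on $\vartheta$.

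Restrict all vectors to the indices $i<D$, and put $\mu=\sqrt n\,\vartheta/\hat\sigma$, $z=x-\mu$ and $d=g\mu-\mu$. Then

$$\log\frac{\mathcal L(g\vartheta)}{\mathcal L(\vartheta)}=\frac{\hat\sigma}\sigma\langle\zeta,d\rangle-\frac{\hat\sigma^2}{2\sigma^2}\,d'\hat Gd,$$

where

$$\zeta=\frac1{\sigma\sqrt n}\sum_{l\le n}\xi_l\,\mathbf p(X_l),\qquad\hat G=\frac1n\sum_{l\le n}\mathbf p(X_l)\mathbf p(X_l)'.$$

By (i), the expected squared Frobenius norm of $\hat G-I$ is at most $A_0^2D^2/n=o(1)$. Also $\hat\sigma/\sigma\to1$ in probability, and $E\|\zeta\|^2\le D$.

Apart from scalar factors tending to one, $z$ differs from $\zeta$ by three terms. They come from the $2n_1$ omitted observations, from the centered sum involving $r-\tilde r$, and from $z^\circ$. Their squared norms are $O_p(D/\log n)$, $O_p(Dn^{-1/3})$ and $O_p(D/(\log n)^2)$, respectively. Hence $\|z-\zeta\|^2=o_p(D)$, uniformly in $\vartheta$.

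On $E_1$ we have $\|d\|\le5.1D^{1/2}$ for all $g\in\Gamma$. Therefore, uniformly in $g\in\Gamma$,

$$\log\frac{\mathcal L(g\vartheta)}{\mathcal L(\vartheta)}=\langle z,d\rangle-\frac12\|d\|^2+o_p(D).$$

By the last two equalities in (5.7), the leading expression is at most $5.1hD$ in absolute value. So $P(E_2)\to1$, and the proof is complete. ∎

## References

Ahlswede, R., Gács, P. and Körner, J. (1976). Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrsch. Verw. Gebiete* **34**, 157-177.

Aronow, P. M. and Lopatto, P. (2026). Adaptive confidence sets for binary regression without design smoothness. arXiv:2608.01309.

Baraud, Y. (2004). Confidence balls in Gaussian regression. *Ann. Statist.* **32**, 528-551.

Beran, R. and Dümbgen, L. (1998). Modulation of estimators and confidence sets. *Ann. Statist.* **26**, 1826-1856.

Berk, R. H. and Jones, D. H. (1979). Goodness-of-fit test statistics that dominate the Kolmogorov statistics. *Z. Wahrsch. Verw. Gebiete* **47**, 47-59.

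Bull, A. D. and Nickl, R. (2013). Adaptive confidence sets in $L^2$. *Probab. Theory Related Fields* **156**, 889-919.

Cai, T. T. and Low, M. G. (2006). Adaptive confidence balls. *Ann. Statist.* **34**, 202-228.

Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* **83**, 1184-1186.

Casella, G. and Hwang, J. T. G. (2012). Shrinkage confidence procedures. *Statist. Sci.* **27**, 51-60.

Davies, P. L., Kovac, A. and Meise, M. (2009). Nonparametric regression, confidence regions and regularization. *Ann. Statist.* **37**, 2597-2625.

Donoho, D. L. (2002). The Kolmogorov sampler. Technical report, Stanford University.

Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26**, 879-921.

Efron, B. (2006). Minimum volume confidence regions for a multivariate normal mean vector. *J. Roy. Statist. Soc. Ser. B* **68**, 655-670.

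Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes Monogr. Ser.* **57**, 266-275.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* **17**, 1001-1008.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* **25**, 2547-2554.

Maurey, B. (1979). Construction de suites symétriques. *C. R. Acad. Sci. Paris Sér. A* **288**, 679-681.

Nickl, R. and Szabó, B. (2016). A sharp adaptive confidence ball for self-similar functions. *Stochastic Process. Appl.* **126**, 3913-3934.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* **75**, 237-249.

Owen, A. B. (1995). Nonparametric likelihood confidence bands for a distribution function. *J. Amer. Statist. Assoc.* **90**, 516-521.

Owen, A. B. (2001). *Empirical Likelihood.* Chapman and Hall/CRC.

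Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 131-148.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* **34**, 229-253.

Sauer, N. (1972). On the density of families of sets. *J. Combin. Theory Ser. A* **13**, 145-147.

Stein, C. (1962). Confidence sets for the mean of a multivariate normal distribution. *J. Roy. Statist. Soc. Ser. B* **24**, 265-296.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135-1151.

Tseng, Y.-L. and Brown, L. D. (1997). Good exact confidence sets for a multivariate normal mean. *Ann. Statist.* **25**, 2228-2258.

Weinstein, A. (2021). On the minimum attainable risk in permutation invariant problems. arXiv:2110.06250.

Xie, Z. (2026). Nonparametric empirical Bayes confidence intervals. arXiv:2605.08551.

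Zhang, C.-H. (2005). General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *Ann. Statist.* **33**, 54-100.

Zhu, L.-X., Lin, L. and Chen, Q. (2010). Adaptive global confidence band for nonparametric regression: an empirical likelihood method. *Statist. Sinica* **20**, 1771-1787.
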